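# Indivisible Money, Popularity, and Optimal Stable Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a network of agents who trade indivisible goods at integer prices, where each trade has its own price floor and price ceiling. Utilities are quasi-linear, and valuations are fully substitutable and free of ties. This model contains stable marriage and the tie-free, quasi-linear form of the Kelso–Crawford job market. The number of possible contracts can be exponential in the input size, so methods that list them take pseudo-polynomial time.

We show that a min-cost stable outcome can be computed in strongly polynomial time, given value oracles and with rounding counted as an elementary operation. The cost may be any linear combination of trade costs, agents' values and agents' net payments. For one-to-one markets without price bounds, we describe the convex hull of the stable outcomes by a system of linear size. Its main inequality is the sum of the Shapley–Shubik inequality and Rothblum's inequality. The popular fractional matching polytope is a projection of one such polytope, and its half-integrality extends to elections that count money along with votes.

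**Keywords and phrases** stable matchings, popular matchings, gross substitutes, trading networks, polytopes

## 1 Introduction

Let $G=(V,E)$ be a directed multigraph with $m$ arcs and no loops or isolated vertices. An arc $e=(u,v)$ is a good that the *seller* $u$ can sell to the *buyer* $v$. It comes with integer bounds $\ell_e\le h_e$. A *contract* is a pair $(e,t)$ with an integer price $t\in[\ell_e,h_e]$. An *outcome* $Y$ is a set of contracts with at most one on each arc.

Let $E(v)$ be the set of arcs at $v$, and let $\mathrm{Out}(v)$ and $\mathrm{In}(v)$ be the arcs leaving and entering $v$. Agent $v$ has a valuation $f_v:2^{E(v)}\to\mathbb Q\cup\{-\infty\}$ with $f_v(\emptyset)=0$. We write $f_v(Y)$ for the value of the arcs of $Y$ at $v$, and $\mathsf{pay}_v(Y)$ for $v$'s receipts minus its payments. The utility of $v$ is $f_v(Y)+\mathsf{pay}_v(Y)$. We make two assumptions.

- **Substitutes.** The function $g_v(X)=f_v(X\,\triangle\,\mathrm{Out}(v))$ is M$^\natural$-concave (see Section 2). Here $X$ is the set of goods that $v$ *holds*, i.e., buys or does not sell. This is the gross substitutes condition [28, 16], called full substitutability in networks [19].
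- **No ties.** If $X\ne X'$ have finite values, then $f_v(X)-f_v(X')\notin\mathbb Z$. An integer valuation gets this property when $v$ breaks ties by adding $2^{-j}$ for its $j$-th arc.

Thus every set $Z$ of contracts has a unique subset $C_v(Z)$ that is best for $v$, among those that consist of contracts of $v$ with at most one per arc. Given $Y$, we say that $v$ *accepts* a set $\Gamma$ of contracts if $\Gamma\subseteq C_v(Y\cup\Gamma)$.

▶ **Definition 1.** A *blocking trail* for $Y$ is a sequence $\gamma_1,\dots,\gamma_r$ of contracts outside $Y$, with $r\ge1$, such that:

1. the seller of $\gamma_1$ accepts $\{\gamma_1\}$;
2. for each $j<r$, the buyer of $\gamma_j$ is the seller of $\gamma_{j+1}$ and accepts $\{\gamma_j,\gamma_{j+1}\}$;
3. the buyer of $\gamma_r$ accepts $\{\gamma_r\}$.

The outcome $Y$ is *stable* if it has no blocking trail and, for every $v$, the set $C_v(Y)$ contains all of $v$'s contracts in $Y$.

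This is trail stability [14, 13]. When all arcs go from workers to firms, a blocking trail is a single contract and we get ordinary pairwise stability. This case covers the discrete job markets of Crawford and Knoer [4] and Kelso and Crawford [28], with quasi-linear utilities and no ties. If in addition all prices are fixed and everyone wants at most one partner, we get stable marriage [17].

Given rationals $c_e,\lambda_v,\mu_v$ of arbitrary signs, we want a stable outcome that minimizes

$$\mathsf{cost}(Y)=\sum_{(e,t)\in Y}c_e+\sum_{v\in V}\bigl(\lambda_v f_v(Y)+\mu_v\,\mathsf{pay}_v(Y)\bigr).\tag{1}$$

This includes maximizing total surplus, maximizing any weighted sum of utilities, minimizing a wage bill, and forcing or forbidding trades.

Our route to this problem comes from popular matchings, which are the matchings that lose no majority vote against another matching. Kavitha [24] found a min-cost popular half-integral matching by converting a dual witness in $\{0,\pm1\}^n$ into vertex *levels* and solving a stable matching problem with one copy of each edge per level. A level behaves like a price: one side wants it high, the other wants it low, and the original rankings only break ties. So her graph is a market in which each couple divides one coin. We ask what happens when there are exponentially many coins, so that the copies can no longer be written down.

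**Our results and techniques.** Our main result (Theorem 10) is that, under the two assumptions above, a stable outcome minimizing (1) can be computed in strongly polynomial time. Valuations are given by value oracles, and taking the integer part of a number counts as one operation. In particular, the number of operations does not depend on how small the unit of money is. To our knowledge, no polynomial time algorithm was known for this problem even in one-to-one markets.

Stable outcomes come from the fixed points of a monotone map on price vectors that is nonexpansive in the $\ell_1$-norm. We use a further property: the map is also nonexpansive in the $\ell_\infty$-norm as long as no price crosses a bound. This has two consequences.

- The price adjustment process may be exponentially long, but it consists of $O(m^2)$ periodic stretches, and we can jump over each of them.
- The fixed points fall into *cells*, according to which bounds have been crossed. Each cell is described by difference constraints.

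We then prove an identity for (1). It shows that the cost is affine on each cell and that the optimum of a cell is a submodular function of the cell. The algorithm is submodular function minimization in which each evaluation solves the dual of a min-cost flow problem.

Our second result (Theorem 12) concerns one-to-one markets with no price bounds. Let $x$ be the incidence vector of the matching and $k_v$ the integer part of $v$'s utility. Apart from the obvious constraints, the convex hull of the stable outcomes needs just one inequality for each edge $e=ab$:

$$k_a+k_b\;+\;x_e+x(\succ_a e)+x(\succ_b e)\;\ge\;w_e+1 .$$

Here $w_e$ is an integer surplus and $x(\succ_v e)$ is the weight on the edges that $v$ ranks above $e$. The inequality is the sum of $k_a+k_b\ge w_e$, which describes the core of the assignment game [36], and $x_e+x(\succ_a e)+x(\succ_b e)\ge1$, which describes stable marriage [39, 34].

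Finally, Theorem 14 returns to popularity. For any integer edge weights $w$, add twice the difference in weight to the vote margin between two matchings. The undefeated fractional matchings then form a projection of one of our polytopes, and this projection is half-integral. The case $w=0$ gives the main theorem of [24] and the half-integrality theorem of Huang and Kavitha [21].

**Background.** A min-cost stable marriage can be found through rotations [22] or linear programming [39, 34]. Fleiner [12] treated matroid kernels, and Faenza and Zhang [10] treated substitutable, size-monotone choice functions that are quota-filling on one side. These methods work with an explicit list of contracts. Karzanov [23] studies rotations for large integer quantities, without prices.

With divisible money and no bounds, equilibria of trading networks can be computed through submodular flows [3]; see [18] for the model. The parallel between marriage and the assignment game was examined through linear programming in [33]. Eriksson and Karlander [7] and Fujishige and Tamura [15] proved existence of stable outcomes in common generalizations of the two models, the latter with bounded divisible payments.

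The min-cost popular matching problem is NP-hard [9]. Constructions with several levels give min-cost popular maximum matchings [25] and min-cost popular perfect many-to-many matchings [26]. Popularity among max-weight solutions is studied in [5]. A compact formulation for dominant matchings, a subclass of popular matchings, appears in [8].

Several of our tools are borrowed. The fixed point view is from [11, 1, 12, 20] and, for networks, [32, 14]. Nonexpansiveness in the $\ell_1$-norm was used by Feder [11], and the sublattice argument goes back to [2, 12]. Separate prices for the two ends of a trade appear in [15]. Taking many turns of a cycle at once is familiar from stable allocation [6]. Our cells are L$^\natural$-convex sets in the sense of Murota [31]. Section 6 adapts the rounding of Teo and Sethuraman [38], as used for popularity in [21], and the doubled graph of [24, 21].

Section 2 collects facts about demand. Section 3 defines the map and proves the structural results, and Section 4 shows how to compute its fixed points. Section 5 gives the optimization algorithm. Section 6 treats one-to-one markets and popularity.

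## 2 Preliminaries

We write $\chi_S$ for the incidence vector of $S$, $\chi_i$ for a unit vector, and $\mathbf 1$ for the all-ones vector. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

A function $g:2^J\to\mathbb Q\cup\{-\infty\}$, not identically $-\infty$, is *M$^\natural$-concave* if for all $X,X'\subseteq J$ and $i\in X\setminus X'$,

$$g(X)+g(X')\le\max\Bigl\{g(X-i)+g(X'+i),\ \max_{j\in X'\setminus X}\bigl[g(X-i+j)+g(X'+i-j)\bigr]\Bigr\}.\tag{2}$$

We use two standard facts from [31, Chapter 6].

- **(F1)** M$^\natural$-concavity is preserved by adding a linear function, by complementing the argument, and by restricting to the sets of one size (if one of them has finite value).
- **(F2)** A set of finite value maximizes $g$ if and only if it cannot be improved by adding one element, removing one element, or doing both.

Suppose that $g$ is M$^\natural$-concave and has no ties. For $\pi\in\mathbb Z^J$, the *demand* $d(\pi)$ is the unique maximizer of $g(X)-\pi(X)$. The following properties are well known, and we include the short proofs.

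▶ **Lemma 2.** *Let $\pi,\pi'\in\mathbb Z^J$.*

*(a) Let $\delta\ge0$, $\pi'\le\pi+\delta\mathbf 1$ and $\pi'_i=\pi_i+\delta$. If $i\in d(\pi')$, then $i\in d(\pi)$.*

*(b) Let $\pi'$ be obtained by raising $\pi_i$. Then either $d(\pi')=d(\pi)$, or $i\in d(\pi)$ and $d(\pi')$ equals $d(\pi)-i$ or $d(\pi)-i+j$ for some $j\notin d(\pi)$.*

**Proof.** Let $X=d(\pi)$ and $X'=d(\pi')$.

(a) Suppose $i\in X'\setminus X$. By (2) we can move $i$ from $X'$ to $X$, and possibly some $j$ the other way, without lowering the total value. Moving $i$ lowers the total price by $\delta$, and moving $j$ raises it by at most $\delta$. This contradicts the uniqueness of the two maximizers.

(b) Suppose $X\ne X'$. Adding the two strict optimality inequalities gives $i\in X\setminus X'$. Take the pair of sets given by (2). Charge the one without $i$ at $\pi'$ and the one with $i$ at $\pi$. The total price is unchanged and the total value has not dropped, so the set without $i$ is $X'$. ◀

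## 3 The map $T$

Each arc has a seller end and a buyer end. Let $I$ be the set of all $2m$ ends, and identify the ends at $v$ with $E(v)$. The seller of $e$ will see a price $p_e$ and the buyer will see a price $q_e$. The vector $y=(p,q)$ ranges over the box

$$\Omega=\{(p,q)\in\mathbb Z^I:\ \ell_e-1\le p_e\le h_e,\ \ \ell_e\le q_e\le h_e+1\ \text{ for all } e\}.$$

A seller end is *closed* if $p_e=\ell_e-1$, and a buyer end is closed if $q_e=h_e+1$. All other ends are *open*. The *type* of $y$ is $\tau(y)=\{i:y_i\ge\theta_i\}$, where $\theta_i=\ell_e$ at the seller end of $e$ and $\theta_i=h_e+1$ at its buyer end. Two vectors have the same type exactly when they have the same closed ends. The map $\tau$ turns $\vee$ into $\cup$ and $\wedge$ into $\cap$.

Let $D_v(y)$ be the set that $v$ would like to hold at the prices it sees, given that it may not trade at closed ends. Formally, fix a sufficiently large integer $\Lambda$. Obtain $\hat y$ from $y$ by writing $-\Lambda$ at closed seller ends and $\Lambda$ at closed buyer ends. Then $D_v(y)$ is the demand of $g_v$ at $\hat y$. Let $D(y)\subseteq I$ be the union of these sets of ends.

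We can compute $D(y)$ with $O(m^2)$ oracle calls. Start with all ends closed, where nobody trades, and open the ends one at a time. By Lemma 2(b), each opening leaves $O(m)$ candidates for the new demand.

Define $T(p,q)=(p',q')$ by

$$p'_e=q_e-1+[\text{the buyer holds $e$ in } D(y)],\qquad q'_e=p_e+[\text{the seller holds $e$ in } D(y)].$$

Thus $T(y)$ arises from $y+\chi_{D(y)}$ by swapping the two ends of each arc and subtracting a constant vector. A seller holds the good at a closed end and a buyer does not, so $T$ maps $\Omega$ into $\Omega$.

Let $\mathcal F$ be the set of fixed points of $T$. A vector $y$ is in $\mathcal F$ exactly when every arc is in one of two states: either $q_e=p_e$ and only the buyer holds $e$, or $q_e=p_e+1$ and only the seller holds $e$. For $y\in\mathcal F$, let $Y(y)=\{(e,p_e):p_e=q_e\}$.

▶ **Lemma 3.** *The stable outcomes are exactly the outcomes $Y(y)$ with $y\in\mathcal F$.*

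**Proof.** Let $y\in\mathcal F$ and $Y=Y(y)$. Call a contract $(e,t)\notin Y$ *low* if $t\le p_e$, and *high* otherwise, in which case $t\ge q_e$. The low sales and high purchases of $v$ are at open ends, and their prices are no better for $v$ than those in $y$. So $v$ chooses exactly its contracts in $Y$ when it is offered $Y$ together with any set of low sales and high purchases. In a blocking trail, condition 1 therefore makes $\gamma_1$ high, and condition 2 makes every later contract high. This contradicts condition 3. Hence $Y$ is stable.

Conversely, let $Y$ be stable. Call a contract *offered* if it ends a sequence of contracts outside $Y$ that satisfies conditions 1 and 2. For $(e,t)\in Y$, put $p_e=q_e=t$. For any other arc, let $q_e$ be the least $t$ such that $(e,t)$ is offered, or $h_e+1$ if there is none, and put $p_e=q_e-1$. It suffices to show that each $v$ holds $D_v(y)$ under $Y$.

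Suppose that $v$ does not. By (F2), it can improve by adding at most one good and removing at most one. The improvement uses a set $\Gamma$ of new contracts that contains at most one purchase $(e,q_e)$, which is offered, and at most one sale $(e',p_{e'})$, which is not offered. Since $v$ cannot improve within $Y$, the set $\Gamma'=\Gamma\cap C_v(Y\cup\Gamma)$ is nonempty, and $v$ accepts $\Gamma'$. If $\Gamma'$ is the purchase alone, we get a blocking trail. Otherwise the sale is offered. Both cases are contradictions. ◀

▶ **Lemma 4.** *Let $y,y'\in\Omega$.*

*(a) If $y\le y'$, then $T(y)\le T(y')$ and $\|T(y')-T(y)\|_1\le\|y'-y\|_1$.*

*(b) If $\tau(y)=\tau(y')$ and $y'\le y+\delta\mathbf 1$ for an integer $\delta\ge0$, then $T(y')\le T(y)+\delta\mathbf 1$.*

**Proof.** By Lemma 2(b), raising one coordinate of $y$ by one changes $y+\chi_{D(y)}$ by zero or by a unit vector. This gives (a), and also (b) for $\delta=0$.

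For $\delta\ge1$, part (b) can fail only if some $i$ has $y'_i=y_i+\delta$ and $i\in D(y')\setminus D(y)$. Such an end is open, since $y$ and $y'$ agree at closed ends. So $\hat y'\le\hat y+\delta\mathbf 1$ with equality at $i$, which contradicts Lemma 2(a). ◀

Since $T$ is a monotone map of a finite box, $\mathcal F$ is nonempty. In the next two lemmas, $y,y'\in\mathcal F$ and $\delta\ge0$ is an integer such that **either $\delta=0$ or $\tau(y)=\tau(y')$**. Put

$$y^+=(y-\delta\mathbf 1)\vee y',\qquad y^-=y\wedge(y'+\delta\mathbf 1).$$

Both vectors lie between $y\wedge y'$ and $y\vee y'$. So they are in $\Omega$, and they have type $\tau(y)$ if $\tau(y)=\tau(y')$.

▶ **Lemma 5.** *Both $y^+$ and $y^-$ are in $\mathcal F$. Moreover, for each $v$, the size $\kappa_v=|D_v(y)|$ is the same for all $y\in\mathcal F$.*

**Proof.** We have $y'\le y^+$ and $y\le y^++\delta\mathbf 1$. Lemma 4 gives $y'\le T(y^+)$ and $y\le T(y^+)+\delta\mathbf 1$, so $T(y^+)\ge y^+$. It also gives $\|T(y^+)-y'\|_1\le\|y^+-y'\|_1$, which forces $T(y^+)=y^+$. In the same way $T(y^-)\le y^-$ and $\|y-T(y^-)\|_1\le\|y-y^-\|_1$, so $T(y^-)=y^-$.

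By Lemma 2(b), $|D_v(y\vee y')|\le|D_v(y)|$ for every $v$. Both sides sum to $m$ over all $v$, because every good has exactly one holder at a fixed point. So equality holds for every $v$. The same is true with $y'$ in place of $y$. ◀

Write $\mathsf{cost}(y)$ for $\mathsf{cost}(Y(y))$. The next identity is the basis of the optimization algorithm. It holds even though valuations need not be additive and payments are products of prices and trades.

▶ **Lemma 6.** $\mathsf{cost}(y)+\mathsf{cost}(y')=\mathsf{cost}(y^+)+\mathsf{cost}(y^-)$.

**Proof.** Put $o=y^--\delta\mathbf 1$. Then $o$ and $y^+$ are the meet and join of $y-\delta\mathbf 1$ and $y'$. We call these four vectors the *corners*, and we treat the three kinds of terms in (1) separately.

*Arc costs.* The incidence vector of the traded arcs is $\mathbf 1+p-q$, and $y+y'=y^++y^-$.

*Payments.* Let $\psi(p_e,q_e)=p_e(p_e+1)/2-q_e(q_e-1)/2$. This equals $p_e$ if $q_e=p_e$, and it equals $0$ if $q_e=p_e+1$. Define

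$$\Psi(p,q)=\sum_{e\in\mathrm{Out}(v)}\psi(p_e,q_e)-\sum_{e\in\mathrm{In}(v)}\psi(p_e,q_e).$$

Then $\Psi=\mathsf{pay}_v$ on $\mathcal F$. As $\Psi$ is a sum of functions of single coordinates, $\Psi(y-\delta\mathbf 1)+\Psi(y')=\Psi(y^+)+\Psi(o)$. Subtracting $\delta\mathbf 1$ from a fixed point lowers $\Psi$ by $\delta$ times the number of $v$'s sales minus purchases. That number is $|\mathrm{Out}(v)|-\kappa_v$ for both $y$ and $y^-$, so the two shifts cancel.

*Values.* Fix $v$, and let $g$ be the restriction of $g_v$ to the sets of size $\kappa_v$. For an integer vector $z$ with $o\le z\le y^+$, define prices

$$\pi(z)=\hat z\ \text{ if }\delta=0,\qquad \pi(z)=z+(\hat y-y)\ \text{ if }\delta>0 .$$

In both cases $\pi(z)_i$ is an increasing function of $z_i$ alone. Let $d(z)$ be the demand of $g$ at $\pi(z)$. The vector $\hat y-y$ depends only on the type of $y$, and a uniform shift of prices does not change the demand of $g$. So the values of $d$ at the corners $o,\ y-\delta\mathbf 1,\ y',\ y^+$ are $D_v(y^-),\ D_v(y),\ D_v(y'),\ D_v(y^+)$.

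For ends $i$ at $v$, put $\rho(z)_i=z_i+[i\in d(z)]$. At each corner, the fixed point equations say that $\rho(z)_i$ is the coordinate of $z$ at the opposite end of the arc, plus a constant that depends only on $i$. Hence

$$\rho(o)=\rho(y-\delta\mathbf 1)\wedge\rho(y').\tag{3}$$

From now on, restrict all vectors to the ends at $v$. By Lemma 2(b), $\rho$ is monotone, and its coordinate sum exceeds that of $z$ by $\kappa_v$. The vectors $a=y-\delta\mathbf 1-o$ and $a'=y'-o$ are nonnegative and have disjoint supports. Take integer vectors $0\le u\le a$ and $0\le u'\le a'$. By (3) and monotonicity, $\rho(o+u)\wedge\rho(o+u')=\rho(o)$. Therefore

$$\rho(o+u+u')\ \ge\ \rho(o+u)\vee\rho(o+u')\ =\ \rho(o+u)+\rho(o+u')-\rho(o).$$

The two sides have the same coordinate sum, so they are equal. Thus

$$\chi_{d(o+u+u')}=\chi_{d(o+u)}+\chi_{d(o+u')}-\chi_{d(o)}.\tag{4}$$

Let $u$ go from $0$ to $a$, and $u'$ from $0$ to $a'$, along fixed monotone paths of unit steps. The points $o+u+u'$ form a two-dimensional grid. We show that on each unit square of this grid, $g(d(\cdot))$ has the same sum on both diagonals. Adding these equations over all squares gives the identity for $f_v$.

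Take a square with lowest point $z$ and directions $i\ne i'$, and let $Z=d(z)$. If the step from $z$ in one direction leaves the demand unchanged, then so does the parallel step by (4), and we are done. Otherwise, by Lemma 2(b) and (4), the four demands are

$$Z,\qquad Z-i+j,\qquad Z-i'+j',\qquad Z-i-i'+j+j',$$

where $i,i'\in Z$ and $j,j'\notin Z$ are four distinct ends. Write $[st]$ for $g(Z-i-i'+s+t)$. The prices $\pi_j,\pi_{j'}$ are constant on the square. Optimality of the second and third demands gives

$$[ji']-\pi_j>[j'i']-\pi_{j'},\qquad [ij']-\pi_{j'}>[ij]-\pi_j .$$

Now consider the three sums

$$[ii']+[jj'],\qquad [ji']+[ij'],\qquad [ij]+[i'j'].$$

Adding the two inequalities shows that the second sum exceeds the third. By (2) for $g$, each sum is at most the maximum of the other two. So the first two sums are equal, as required. ◀

## 4 Constructing fixed points of $T$

▶ **Theorem 7.** *Given $z\in\Omega$, we can find the least fixed point $y\ge z$, or decide that there is no fixed point above $z$, in strongly polynomial time with $O(m^5)$ oracle calls. The same holds for the greatest fixed point $y\le z$.*

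Reversing all arcs and negating all prices gives an instance of the same kind, by (F1). Its fixed points are the vectors $(-q,-p)$ with $(p,q)\in\mathcal F$. So it is enough to prove the first statement. We describe a slow process and then show how to skip most of it.

**The slow process.** We maintain a vector $y\ge z$ that lies below every fixed point $y^*\ge z$. Start with $y=z$. Replace each $p_e$ by $\max(p_e,q_e-1)$, and then each $q_e$ by $\max(q_e,p_e)$. This preserves the invariant and makes $q_e-p_e\in\{0,1\}$. Hence the *excess* $\sum_i\max(0,T(y)_i-y_i)$ is at most $2m$.

If $T(y)_i>y_i$, we may raise $y_i$ by one, because $y^*=T(y^*)\ge T(y)$. The new vector is still in $\Omega$. We stop when $T(y)\le y$. If $T(y)=y$, then $y$ is the answer. Otherwise no $y^*$ exists, since it would satisfy $\|y^*-T(y)\|_1>\|y^*-y\|_1$, contrary to Lemma 4(a).

We arrange the raises in *rounds*. A round starts at a vector $y^0$, picks $i_0$ with $T(y^0)_{i_0}>y^0_{i_0}$, and fixes $\xi=T(y^0)-y^0-\chi_{i_0}$. Step $s$ sets $y^{s+1}=y^s+\chi_{i_s}$, and we maintain

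$$T(y^s)=y^{s+1}+\xi\qquad\text{and}\qquad\xi_{i_s}\ge0 .\tag{5}$$

By Lemma 4(a), $T(y^{s+1})-T(y^s)$ is zero or a unit vector. If it is $\chi_j$ with $\xi_j\ge0$, the round continues with $i_{s+1}=j$. Otherwise the round ends. At that point $T(y)-y$ is $\xi$, or $\xi+\chi_j$ with $\xi_j<0$, so the excess is one less than at the start of the round. Thus there are at most $2m$ rounds.

A *phase* is a maximal run of steps $s$ in one round with the same type $\tau(y^s)$. The type only grows, so there are at most $4m$ phases in all. For a step $s$, let $r_s$ be the largest $r$ such that steps $s-r+1,\dots,s$ lie in one phase and raise distinct coordinates.

▶ **Claim 8.** *If steps $s$ and $s+1$ are in the same phase, then $r_{s+1}\ge r_s$. If $r_{s+1}=r_s=r$, then $i_{s+1}=i_{s+1-r}$.*

**Proof.** Let $r=r_s$. Then $y^{s+1}\le y^{s-r+1}+\mathbf 1$, and these two vectors have the same type. Lemma 4(b) and (5) give $y^{s+2}\le y^{s-r+2}+\mathbf 1$. So $i_{s-r+2},\dots,i_{s+1}$ are distinct. If $r_{s+1}=r$, then the list $i_{s-r+1},\dots,i_{s+1}$ has a repetition, which can only be between its first and last terms. ◀

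A *stretch* is a maximal run of steps in one phase with the same value $r$ of $r_s$. Since $r\le2m$, Claim 8 shows that there are $O(m^2)$ stretches. It also shows that a stretch raises $r$ distinct coordinates in a fixed cyclic order.

**Skipping a stretch.** Simulate the process until the current stretch has lasted for $3r$ steps, say steps $s,\dots,s+3r-1$. (A shorter stretch is simulated in full.) Let $S=\{i_s,\dots,i_{s+r-1}\}$. By (5),

$$T(y^s+2\chi_S)=T(y^s)+2\chi_S .$$

A change of demand contributes at most $1$ in absolute value to any coordinate of $T$. So $S$ contains both ends or neither end of each arc. It follows that, whenever $y$ and $y+t\chi_S$ are in $\Omega$,

$$T(y+t\chi_S)=T(y)+t\chi_S\iff D(y+t\chi_S)=D(y).\tag{6}$$

Call an integer $t\ge0$ *good* if, for every $0\le j<r$, the vector $y^{s+j}+t\chi_S$ is in $\Omega$ and has the same type and the same demand as $y^{s+j}$. Let $t^*$ be the least $t\ge0$ that is not good. By (F2), goodness is a system of $O(rm^2)$ linear inequalities in $t$, each with coefficient $0$ or $\pm1$. So we can find $t^*$ with $O(m^3)$ oracle calls, comparisons and roundings.

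By (5) and (6), the process repeats its $r$ raises from $y^s+t\chi_S$ for every $t<t^*$. We may therefore jump to $y^s+t^*\chi_S$. If the stretch went on for $r$ more steps, these would be the same $r$ raises, and (5) and (6) would make $t^*$ good. So the stretch ends within $r$ further steps.

Each stretch thus needs $O(m)$ evaluations of $T$ and at most one jump, which is $O(m^3)$ oracle calls. This proves Theorem 7.

## 5 Finding a min-cost stable outcome

Let $\mathcal R=\{\tau(y):y\in\mathcal F\}$. For $\sigma\in\mathcal R$, the *cell* $K_\sigma$ is the set of fixed points of type $\sigma$. Let $\Phi(\sigma)$ be the least cost of a point of $K_\sigma$.

▶ **Lemma 9.** *Given $\sigma\in\mathcal R$, we can compute $\Phi(\sigma)$ and a point that attains it in strongly polynomial time.*

**Proof.** Write $K=K_\sigma$. Its least point $\underline y$ is the least fixed point with $y_i\ge\theta_i$ for all $i\in\sigma$. Its greatest point $\overline y$ is the greatest fixed point with $y_i<\theta_i$ for all $i\notin\sigma$. For each $i$, let $y^{(i)}\in K$ be the least fixed point above $\underline y$ whose $i$-th coordinate is at least $\overline y_i$. Theorem 7 finds all these points.

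We claim that $K$ is the set of integer solutions of

$$\underline y\le y\le\overline y,\qquad y_i-y_j\le y^{(i)}_i-y^{(i)}_j\quad\text{for all } i,j\in I.\tag{7}$$

Put $\delta_i=\overline y_i-y_i$. Since $y^{(i)}_i=\overline y_i$, the constraints with first index $i$ say that $y^{(i)}\le y+\delta_i\mathbf 1$.

- If $y\in K$, then $\overline y\wedge(y+\delta_i\mathbf 1)$ is in $K$ by Lemma 5, and its $i$-th coordinate is $\overline y_i$. So it lies above $y^{(i)}$, and (7) holds.
- If an integer vector $y$ satisfies (7), then $(y^{(i)}-\delta_i\mathbf 1)\vee\underline y$ is in $K$, lies below $y$, and agrees with $y$ at $i$. So $y$ is the join of these points and belongs to $K$.

Next we show that the cost is affine on $K$ and find its coefficients. The family $\mathcal S=\{S\subseteq I:\underline y+\chi_S\in K\}$ is closed under union and intersection. By Lemma 6, the function $\varphi(S)=\mathsf{cost}(\underline y+\chi_S)-\mathsf{cost}(\underline y)$ is modular on $\mathcal S$.

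For each $i$ with $\underline y_i<\overline y_i$, compute the least fixed point above $\underline y+\chi_i$. It lies below $\overline y\wedge(\underline y+\mathbf 1)\in K$. So it equals $\underline y+\chi_{S_i}$, where $S_i$ is the least member of $\mathcal S$ containing $i$. Choose one index $i$ for each distinct set $S_i$, and solve the equations $\eta(S_i)=\varphi(S_i)$ for a vector $\eta$ supported on the chosen indices. This system is triangular with unit diagonal, because $j\in S_i$ implies $S_j\subseteq S_i$. Every other nonempty member of $\mathcal S$ is a union of two smaller members. By modularity and induction, $\varphi(S)=\eta(S)$ for all $S\in\mathcal S$.

Now let $y\in K$, and let $S$ be the support of $y-\underline y$. Apply Lemmas 5 and 6 with $y'=\underline y$ and $\delta=1$. They give $y-\chi_S\in K$, $S\in\mathcal S$, and $\mathsf{cost}(y)=\mathsf{cost}(y-\chi_S)+\eta(S)$. By induction,

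$$\mathsf{cost}(y)=\mathsf{cost}(\underline y)+\eta\cdot(y-\underline y).$$

It remains to minimize $\eta\cdot y$ subject to (7). The constraint matrix is totally unimodular and the right-hand side is integral. An optimal vertex is therefore integral, and it can be found in strongly polynomial time [37]. ◀

By Lemma 5, $\mathcal R$ is closed under union and intersection. If $y$ and $y'$ attain $\Phi(\sigma)$ and $\Phi(\sigma')$, then Lemma 6 gives

$$\Phi(\sigma)+\Phi(\sigma')=\mathsf{cost}(y\vee y')+\mathsf{cost}(y\wedge y')\ \ge\ \Phi(\sigma\cup\sigma')+\Phi(\sigma\cap\sigma').$$

So $\Phi$ is submodular on $\mathcal R$. A submodular function on a family closed under union and intersection can be minimized in strongly polynomial time [35]. That algorithm needs an evaluation oracle, the least and greatest members of the family, and the least member containing each element (when there is one). Lemma 9 is the oracle. The required members are the types of the least fixed point, the greatest fixed point, and the least fixed point with $y_i\ge\theta_i$, and Theorem 7 provides these. Together with Lemma 3, this proves our main theorem.

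▶ **Theorem 10.** *Consider a trading network with integer prices, integer price floors and ceilings, and quasi-linear utilities. Suppose that the valuations are fully substitutable, have no ties, and are given by value oracles. Then a stable outcome minimizing (1) can be computed in strongly polynomial time, with rounding counted as an elementary operation.*

**The assumptions.** If ties are allowed and blocking requires strict gains, the problem contains max-size weakly stable marriage, which is NP-hard [30]. Quasi-linearity cannot simply be dropped either.

▶ **Proposition 11.** *Suppose that an agent's utility for a contract is affine in the price, but its slope may depend on the arc. Then finding a min-cost stable outcome with integer prices is NP-hard, even in one-to-one markets.*

**Proof.** Lagarias [29] showed that the following problem is NP-complete. Given rationals $\beta_1,\dots,\beta_n,\varepsilon$ and an integer $H$, decide if there are integers $t_0,\dots,t_n$ with $1\le t_0\le H$ and $|t_i-\beta_it_0|\le\varepsilon$ for all $i\ge1$. By adding integers, we may assume that $\beta_i>0$.

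Take sellers $a_0,\dots,a_n$, buyers $b_0,\dots,b_n$, and a large constant $L$. At price $t$, the utilities of the seller and the buyer are:

- $L+t$ and $L-t$ on $a_ib_i$, for $i\ge0$;
- $L+\beta_it-\varepsilon$ and $L-t+\frac1{i+1}$ on $a_ib_0$, for $i\ge1$;
- $L+t+\frac1{i+1}$ and $L-\beta_it-\varepsilon$ on $a_0b_i$, for $i\ge1$.

Restrict the price on $a_0b_0$ to $[1,H]$, and make the other ranges wide. Suppose that each $a_ib_i$ trades at a price $t_i$. Then $a_ib_0$ blocks at some price if and only if $\beta_it_0-\varepsilon>t_i$, and $a_0b_i$ blocks at some price if and only if $\beta_it_0+\varepsilon<t_i$. So some stable outcome uses all the arcs $a_ib_i$ exactly when the given instance has a solution. Give these arcs cost $-1$ and all others cost $0$. ◀

## 6 The one-to-one polytope and popularity

In this section $G=(A\cup B,E)$ is bipartite, with sellers $A$ and buyers $B$, and all integer prices are allowed. Each single edge has a finite value $f_v(e)$, and larger sets have value $-\infty$. As there are no ties, the fractional parts of the numbers $f_v(e)$ at a vertex $v$ are distinct and nonzero. Write $e\succ_v e'$ if $f_v(e)$ has the larger fractional part. For $e=ab$, put $w_e=\lfloor f_a(e)\rfloor+\lfloor f_b(e)\rfloor$. Every choice of $w\in\mathbb Z^E$ and strict rankings arises in this way.

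We encode an outcome by $(x,k)$, where $x$ is the incidence vector of its matching and $k_v$ is the integer part of $v$'s utility. The encodings are exactly the integer pairs in which $x$ is a matching, $k_a+k_b=w_e$ on its edges, and $k_v=0$ at unmatched vertices. Let $x(\succ_v e)=\sum_{e'\succ_v e}x_{e'}$.

▶ **Theorem 12.** *In a one-to-one market with quasi-linear utilities, no ties and unrestricted integer prices, the convex hull of the stable outcomes is the set of $(x,k)$ that satisfy*

$$x\ge0,\qquad k\ge0,\qquad x(E(v))\le1\ \ \text{for all } v,\qquad \sum_v k_v=w\cdot x,\tag{8}$$

$$k_a+k_b+x_e+x(\succ_a e)+x(\succ_b e)\ \ge\ w_e+1\qquad\text{for all } e=ab\in E.\tag{9}$$

**Proof.** First let $(x,k)$ be an outcome. No agent wants to drop its contract exactly when $k\ge0$, and (9) is an equality on matched edges. Take an edge $e=ab$ with $x_e=0$. The seller and the buyer accept $(e,t)$ if and only if, respectively,

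$$\lfloor f_a(e)\rfloor+t\ge k_a+x(\succ_a e)\qquad\text{and}\qquad\lfloor f_b(e)\rfloor-t\ge k_b+x(\succ_b e).$$

Some integer $t$ satisfies both conditions exactly when (9) fails. So an outcome is stable if and only if it satisfies (8) and (9).

Now let $(x,k)$ be any real solution, and put $d_v=x(E(v))$.

▶ **Claim 13.** *Every vertex has either $d_v=1$ or $d_v=k_v=0$. Inequality (9) is tight whenever $x_e>0$.*

**Proof.** Multiply (9) by $x_e$ and sum over all edges. We have $\sum_{e\in E(v)}x_e\bigl(x_e/2+x(\succ_v e)\bigr)=d_v^2/2$ and $\sum_e x_e=\sum_v d_v/2$. Hence

$$\sum_v\bigl(k_vd_v+d_v^2/2\bigr)\ \ge\ w\cdot x+\sum_v d_v/2 .$$

By the equation in (8), this says that $\sum_v(1-d_v)(k_v+d_v/2)\le0$. Every term is nonnegative. So every term is zero, and every inequality used with a positive multiplier is tight. ◀

Let $L_v(e)=1-x_e-x(\succ_v e)$. Draw $\omega$ uniformly from $(0,1)$. Put $t_a=k_a+\omega$ for $a\in A$ and $t_b=k_b+1-\omega$ for $b\in B$, and let $K_v=\lfloor t_v\rfloor\ge0$. Vertex $v$ *picks* the edge $e$ if

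$$L_v(e)<t_v-K_v<L_v(e)+x_e .$$

Ignoring finitely many values of $\omega$, a vertex with $d_v=1$ picks exactly one edge. A vertex with $d_v=0$ picks none and has $K_v=0$. In this notation, (9) reads

$$\bigl(t_a-L_a(e)\bigr)+\bigl(t_b-L_b(e)\bigr)\ \ge\ w_e+x_e .\tag{10}$$

Suppose that $a$ picks $e=ab$. Then (10) is tight and its first term lies in $K_a+(0,x_e)$. So its second term lies in $w_e-K_a+(0,x_e)$. Hence $b$ also picks $e$, and $K_a+K_b=w_e$. The same holds with $a$ and $b$ exchanged. The picked edges thus form a matching $M$, and $(\chi_M,K)$ is an outcome.

Let $e=ab\notin M$ and $v\in\{a,b\}$. If $v$ picks no edge, or picks one below $e$, then $t_v-L_v(e)<K_v$. In every case $t_v-L_v(e)<K_v+1$. So (10) gives

$$K_a+K_b+\chi_M(\succ_a e)+\chi_M(\succ_b e)>w_e .$$

Both sides are integers, so $(\chi_M,K)$ satisfies (9) and is stable.

Finally, $t_v-K_v$ is uniform on $[0,1)$. So $e\in M$ with probability $x_e$, and $K_v$ has mean $k_v$. Thus $(x,k)$ is a convex combination of stable outcomes. ◀

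For $w=0$, the constraints (8) force $k=0$, and Theorem 12 becomes Rothblum's theorem [34].

**Votes and money.** Let $G$ now be a marriage instance on $n$ vertices with strict preferences, and let $w\in\mathbb Z^E$. Let $\Delta(M,N)$ be the number of vertices that prefer the matching $M$ to $N$, minus the number that prefer $N$ to $M$. Being unmatched is worst. Extend $\Delta$ to fractional matchings by taking expectations. Call a fractional matching $x$ *$w$-popular* if

$$\Delta(x,N)+2\,w\cdot(x-\chi_N)\ \ge\ 0\qquad\text{for every matching } N.$$

So one unit of weight counts as much as one voter changing sides. For $w=0$ this is ordinary popularity.

We build a market $G^*$ from two disjoint copies $G'$ and $G''$ of $G$. Add an edge $v'v''$ for every vertex $v$, ranked last by both of its ends. The sides of $G^*$ are $A'\cup B''$ and $B'\cup A''$. Both copies of an edge $e$ get surplus $w^*_e=w_e+1$, and each edge $v'v''$ gets surplus $1$. For a vector $x^*$ on $G^*$, let $x'$ and $x''$ be its restrictions to the two copies.

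▶ **Theorem 14.** *For strict preferences and $w\in\mathbb Z^E$, the set of $w$-popular fractional matchings is the image of the polytope (8)–(9) of $G^*$ under the map $(x^*,k)\mapsto(x'+x'')/2$. Hence it is a half-integral polytope. For any edge costs, a min-cost $w$-popular fractional matching that is the average of two matchings can be computed in strongly polynomial time.*

**Proof.** Complete a fractional matching $x$ by putting the unused weight of each vertex $v$ on a loop $o_v$, ranked last. Let $\mathsf{vote}_v(e,x)=1-x_e-2x(\succ_v e)$, which is $v$'s expected vote for $e$ against $x$. As in [27], we dualize the problem of maximizing $2w(N)-\Delta(x,N)$ over matchings $N$. This shows that $x$ is $w$-popular if and only if it has a witness $\alpha\in\mathbb R^{A\cup B}$ with

$$\alpha_a+\alpha_b\ge2w_e+\mathsf{vote}_a(e,x)+\mathsf{vote}_b(e,x),\qquad\alpha_v\ge\mathsf{vote}_v(o_v,x),\qquad\sum_v\alpha_v=2\,w\cdot x\tag{11}$$

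for all edges $e=ab$ and all vertices $v$. In particular, $\alpha_v\ge-1$.

Let $x^*$ be a perfect fractional matching of $G^*$, and substitute $\alpha^*=2k-\mathbf 1$. For an edge $e=uv$ of $G^*$, inequality (9) becomes

$$\alpha^*_u+\alpha^*_v\ \ge\ 2(w^*_e-1)+\mathsf{vote}_u(e,x^*)+\mathsf{vote}_v(e,x^*).$$

Since $G^*$ has $2n$ vertices and $x^*$ has total weight $n$, the equation in (8) becomes $\sum_u\alpha^*_u=2\,w\cdot(x'+x'')$.

Given a solution $(x,\alpha)$ of (11), place it on both copies and give each edge $v'v''$ the weight of $o_v$. This yields a point of the polytope of $G^*$, where $k\ge0$ because $\alpha\ge-\mathbf 1$. Conversely, take a point of this polytope with $x^*$ perfect. Averaging both $x^*$ and $\alpha^*$ over the two copies gives a solution of (11).

It remains to check that $x^*$ is perfect at every point of the polytope. The payoff $\Delta(M,N)+2w(M)-2w(N)$ is skew-symmetric, so a $w$-popular fractional matching exists by the minimax theorem. The polytope therefore has a point with $x^*$ perfect. By Claim 13, each $d_u$ takes only the values $0$ and $1$ on this convex set, so it is identically $1$.

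Half-integrality now follows from Theorem 12. For the algorithm, note that a contract can belong to a stable outcome, or block an outcome with $k\ge0$, only if it gives both of its ends positive utility. So we may impose finite price bounds that include all such contracts, without changing the set of stable outcomes. Then apply Theorem 10, with half the cost of each edge on each of its copies. ◀

For $w=0$, each matched couple in $G^*$ divides a single coin. The values $k_{v'},k_{v''}\in\{0,1\}$ play the part of the two levels of $v$ in [24], and $k_{v'}+k_{v''}-1$ is a witness with entries in $\{0,\pm1\}$.

**Conclusions.** With quasi-linear, fully substitutable and tie-free preferences, we can optimize over stable outcomes in strongly polynomial time, whatever the unit of money and the price bounds. One-to-one markets without bounds also have a description of linear size, which accounts for the half-integrality of popular fractional matchings. We do not know whether the stable outcomes have an extended formulation of polynomial size when floors and ceilings are present. Our results also leave open optimization when an arc can carry many units, with quantities given in binary.

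## References

1. H. Adachi. On a characterization of stable matchings. *Economics Letters*, 68, 2000.
2. A. Alkan. A class of multipartner matching markets with a strong lattice structure. *Economic Theory*, 19, 2002.
3. O. Candogan, M. Epitropou, and R. V. Vohra. Competitive equilibrium and trading networks: a network flow approach. *Operations Research*, 69, 2021.
4. V. P. Crawford and E. M. Knoer. Job matching with heterogeneous firms and workers. *Econometrica*, 49, 1981.
5. G. Csáji, T. Király, K. Takazawa, and Y. Yokoi. Popular maximum-utility matchings with matroid constraints. arXiv:2407.09798.
6. B. C. Dean and S. Munshi. Faster algorithms for stable allocation problems. *Algorithmica*, 58, 2010.
7. K. Eriksson and J. Karlander. Stable matching in a common generalization of the marriage and assignment models. *Discrete Mathematics*, 217, 2000.
8. Y. Faenza and T. Kavitha. Quasi-popular matchings, optimality, and extended formulations. arXiv:1904.05974.
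9. Y. Faenza, T. Kavitha, V. Powers, and X. Zhang. Popular matchings and limits to tractability. In *SODA*, 2019.
10. Y. Faenza and X. Zhang. Affinely representable lattices, stable matchings, and choice functions. arXiv:2011.06763.
11. T. Feder. A new fixed point approach for stable networks and stable marriages. *Journal of Computer and System Sciences*, 45, 1992.
12. T. Fleiner. A fixed-point approach to stable matchings and some applications. *Mathematics of Operations Research*, 28, 2003.
13. T. Fleiner, R. Jagadeesan, Z. Jankó, and A. Teytelboym. Trading networks with frictions. *Econometrica*, 87, 2019.
14. T. Fleiner, Z. Jankó, A. Tamura, and A. Teytelboym. Trading networks with bilateral contracts. arXiv:1510.01210.
15. S. Fujishige and A. Tamura. A two-sided discrete-concave market with possibly bounded side payments: an approach by discrete convex analysis. *Mathematics of Operations Research*, 32, 2007.
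16. S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 28, 2003.
17. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69, 1962.
18. J. W. Hatfield, S. D. Kominers, A. Nichifor, M. Ostrovsky, and A. Westkamp. Stability and competitive equilibrium in trading networks. *Journal of Political Economy*, 121, 2013.
19. J. W. Hatfield, S. D. Kominers, A. Nichifor, M. Ostrovsky, and A. Westkamp. Full substitutability. *Theoretical Economics*, 14, 2019.
20. J. W. Hatfield and P. R. Milgrom. Matching with contracts. *American Economic Review*, 95, 2005.
21. C.-C. Huang and T. Kavitha. Popularity, mixed matchings, and self-duality. *Mathematics of Operations Research*, 46, 2021.
22. R. W. Irving, P. Leather, and D. Gusfield. An efficient algorithm for the "optimal" stable marriage. *Journal of the ACM*, 34, 1987.
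23. A. V. Karzanov. A poset representation for stable contracts in a two-sided market generated by integer choice functions. arXiv:2512.05942.
24. T. Kavitha. Popular half-integral matchings. In *ICALP*, pages 22:1–22:13, 2016.
25. T. Kavitha. Maximum matchings and popularity. arXiv:2011.03434.
26. T. Kavitha and K. Makino. Perfect matchings and popularity in the many-to-many setting. arXiv:2411.00384.
27. T. Kavitha, J. Mestre, and M. Nasre. Popular mixed matchings. *Theoretical Computer Science*, 412, 2011.
28. A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50, 1982.
29. J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM Journal on Computing*, 14, 1985.
30. D. F. Manlove, R. W. Irving, K. Iwama, S. Miyazaki, and Y. Morita. Hard variants of stable marriage. *Theoretical Computer Science*, 276, 2002.
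31. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
32. M. Ostrovsky. Stability in supply chain networks. *American Economic Review*, 98, 2008.
33. A. E. Roth, U. G. Rothblum, and J. H. Vande Vate. Stable matchings, optimal assignments, and linear programming. *Mathematics of Operations Research*, 18, 1993.
34. U. G. Rothblum. Characterization of stable matchings as extreme points of a polytope. *Mathematical Programming*, 54, 1992.
35. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80, 2000.
36. L. S. Shapley and M. Shubik. The assignment game I: the core. *International Journal of Game Theory*, 1, 1971.
37. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34, 1986.
38. C.-P. Teo and J. Sethuraman. The geometry of fractional stable matchings and its applications. *Mathematics of Operations Research*, 23, 1998.
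39. J. H. Vande Vate. Linear programming brings marital bliss. *Operations Research Letters*, 8, 1989.
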